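# When Coarse Learning Is Tractable: A Dichotomy for Smooth Valuation Equilibria at High Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the payoff environments in which approximate steady-states of Coarse Q-learning (Jehiel and Satpathy, 2024) can be found in polynomial time at high sensitivity. An environment specifies finitely many payoff profiles for non-trivial choices and an interval containing the average payoffs that classes can earn. Every class is sometimes offered alone. Three cases are tractable: all non-trivial payoffs lie below the interval, all lie above it, or payoffs depend only on the state. In every other environment the problem is PPAD-complete, even at a fixed accuracy. There, no learning rule reaches an approximate steady-state in polynomial time on all decision trees, unless PPAD has randomized polynomial-time algorithms. The third tractable case yields a new convergence theorem: at high sensitivity, learning almost surely settles near a single Valuation Equilibrium, whatever trivial choices pay.

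**Keywords:** Coarse Q-learning, Valuation Equilibrium, Computational Complexity
**JEL Codes:** C62, C63, D83

## 1 Introduction

An equilibrium concept for boundedly rational agents is usually defended as the outcome of learning. The defense seems especially strong when there is a single agent, her problem never changes, and her choices have no effect on the options she meets later.

Jehiel and Satpathy (2024) study such an agent. She groups alternatives into similarity classes, keeps one valuation per class, chooses by the logit rule, and moves the valuation of the chosen class toward the payoff she receives. The steady-states of this Coarse Q-learning (CQL) process are the smooth valuation equilibria (SVE). Their analysis turns on trivial choices, at which only one class is available. If these pay enough, learning converges to a unique SVE. If they pay little enough, a stable strict equilibrium exists at high sensitivity. They leave the intermediate payoffs open, and a later version of their paper shows that CQL can cycle there (Jehiel and Satpathy, 2026).

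A cycle shows that one rule fails. It leaves open whether better step sizes, more memory or deliberate experimentation would find the equilibrium. We therefore ask for which payoffs *any* efficient procedure can find one.

We answer this question for every payoff environment. An environment consists of a finite list of payoff profiles allowed at non-trivial choices, and an interval $J$ containing the average payoff of each class under every strategy. A decision tree in the environment may have any number of classes and any pattern of menus, provided each class is sometimes offered alone. Raising the payoffs of trivial choices moves $J$ upward.

Theorem 1 is a dichotomy. At high sensitivity, an approximate SVE can be found in polynomial time in three cases:

1. $J$ lies above all non-trivial payoffs.
2. $J$ lies below all non-trivial payoffs.
3. In each state, all available classes pay the same.

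In every other environment the problem is PPAD-complete, and so is as hard as finding a Nash equilibrium of an arbitrary two-player game. The first two cases correspond to the two regimes of Jehiel and Satpathy. Outside them, unless PPAD is easy, an environment is tractable only if the agent's choices make no difference to her payoff.

Both halves of the dichotomy have stronger forms. In the third case we find an approximate potential. It shows that, at high sensitivity, CQL almost surely settles near a single Valuation Equilibrium (Theorem 2). On the hard side, a fixed accuracy and any sufficiently large fixed sensitivity already give hardness (Theorem 3). This rules out polynomial-time learning by any rule, unless PPAD has randomized polynomial-time algorithms. Hardness also holds when menus have at most two classes and one ranking of the classes is optimal in every state. In these trees, all equilibrium valuations nearly coincide. The agent is all but indifferent, and the difficulty lies in finding the mixing probabilities that sustain her indifference.

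The hardness results are worst-case statements about SVE and their high-sensitivity limits. They do not cover unrefined Valuation Equilibria, in which ties may be broken separately in each state.

### 1.1 Literature Review

Valuation Equilibrium is due to Jehiel and Samet (2007). The closest work is Jehiel and Satpathy (2024, 2026), who prove global convergence under self-correcting feedback, construct strict equilibria when trivial payoffs are small, and give a robust three-class example of cycling. Our algorithms for the first two tractable cases are quantitative versions of their arguments. Satpathy (2026) extends CQL to Markov decision problems. He obtains a potential when the menu is the same in all states and an envelope condition holds. Our potential allows arbitrary menus and restricts payoffs instead.

An SVE is related to a Berk–Nash equilibrium (Esponda and Pouzo, 2016) of an agent who believes that payoffs depend only on the class. Li and Oikonomou (2024) show that approximate Berk–Nash equilibria of a single agent require quasi-polynomial time, under the exponential time hypothesis for PPAD. They encode a game in a freely designed set of subjective models. Here the subjective model is fixed at one mean per class, and we obtain PPAD-completeness together with its exact boundary.

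The class PPAD was introduced by Papadimitriou (1994), and Nash equilibrium is complete for it (Daskalakis et al., 2009; Chen et al., 2009). We reduce from the Pure-Circuit problem of Deligkas et al. (2022), using threshold gates in the manner of Papadimitriou and Peng (2021). Classifying problems by their allowed building blocks goes back to Schaefer (1978). Our potential is a smoothed least-squares loss for fitting a maximum, as in Magnani and Boyd (2009). We use it in the spirit of the near-potential arguments of Candogan et al. (2013).

Section 2 presents the model and states the dichotomy. Section 3 gives examples. Section 4 treats the tractable environments and Section 5 the remaining ones. Section 6 concludes.

## 2 Model

### 2.1 Setup

A *decision tree* has a set $\mathcal S$ of $n\ge2$ similarity classes and a finite set $\Omega$ of states, or nodes. Nature draws node $\omega$ with probability $p(\omega)>0$. The agent, Alice, picks a class $s$ from a non-empty set $\mathcal S_\omega\subseteq\mathcal S$ and receives $\pi_\omega(s)$.

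A node is *trivial* if it offers one class and *competitive* otherwise. **Throughout, each class has exactly one trivial node.** Different competitive nodes may offer the same classes. Merging them and averaging their payoffs would not change the averages defined next.

A strategy $\sigma$ gives the probability $\sigma^s_\omega$ of picking $s$ at $\omega$, which is zero if $s\notin\mathcal S_\omega$. Put

$$D_s=\sum_\omega p(\omega)\sigma^s_\omega,\qquad X_s=\sum_\omega p(\omega)\sigma^s_\omega\,\pi_\omega(s).$$

The *average payoff* of $s$ under $\sigma$ is $X_s/D_s$. Given valuations $\mathbf v\in\mathbb R^{\mathcal S}$ and a sensitivity $\beta>0$, Alice uses

$$\sigma^s_\omega(\mathbf v)=\frac{e^{\beta v_s}}{\sum_{t\in\mathcal S_\omega}e^{\beta v_t}}.$$

Write $g_s(\mathbf v)$ for the resulting average payoff, and $\mathbf h(\mathbf v)=\mathbf g(\mathbf v)-\mathbf v$ for her prediction error. All norms are supremum norms.

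**Definition 1.** A vector $\mathbf v$ is an *$\epsilon$-SVE* if $\|\mathbf h(\mathbf v)\|\le\epsilon$, and an *SVE* if $\mathbf h(\mathbf v)=0$. It is a *Valuation Equilibrium* (VE) if some strategy picks only highest-valued available classes and gives each class $s$ the average payoff $v_s$.

As computed by Jehiel and Satpathy (2024), for $t\ne s$,

$$\frac{\partial g_s}{\partial v_t}=\frac{\beta}{D_s}\sum_\omega p(\omega)\sigma^s_\omega\sigma^t_\omega\big(g_s-\pi_\omega(s)\big),\qquad \frac{\partial g_s}{\partial v_s}=-\sum_{t\ne s}\frac{\partial g_s}{\partial v_t}.\tag{1}$$

### 2.2 Learning Dynamics

After picking $s$ and receiving $\pi$, Alice replaces $v_s$ by $v_s+\alpha(\pi-v_s)$. We consider two schedules for $\alpha$.

- With *common steps*, she uses $\alpha_k\in(0,1)$ in period $k$, where $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.
- With *sample averages*, $v_s$ is the mean of all payoffs received from $s$, with a fixed positive weight on the initial valuation.

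The continuous-time CQL dynamics of Jehiel and Satpathy (2024) are

$$\dot{\mathbf v}=\mathbf h(\mathbf v).\tag{2}$$

### 2.3 Payoff Environments

**Definition 2.** An *environment* $\mathcal E=(\mathcal P,J)$ consists of a finite non-empty set $\mathcal P$ of rational vectors, each of length at least two, and a compact interval $J$ with rational endpoints and non-empty interior. A tree *belongs to* $\mathcal E$ if:

- the payoff vector at each competitive node is a rearrangement of a vector in $\mathcal P$;
- the average payoff of each class lies in $J$ under every strategy.

The second condition is the only restriction on trivial payoffs. It implies that they lie in $J$.

**Definition 3.** An environment is

- *high* if every entry of every vector in $\mathcal P$ is at most $\min J$;
- *low* if every such entry is at least $\max J$;
- *neutral* if every vector in $\mathcal P$ has all its entries equal.

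Adding a large constant to the trivial payoffs of any tree with rational payoffs places it in a high environment. Subtracting a large constant places it in a low one.

Fix an integer $R\ge1$ that bounds the absolute values of the entries of $\mathcal P$ and the points of $J$. The search problem $\mathrm{SVE}(\mathcal E)$ is as follows.

> **Input.** A tree in $\mathcal E$ with rational payoffs whose node probabilities are multiples of $1/W$, an accuracy $\epsilon$, and a sensitivity $\beta\ge16R(W/\epsilon)^2$. The positive integers $W$, $1/\epsilon$ and $\beta$ are written in unary.
>
> **Output.** An $\epsilon$-SVE.

The lower bound on $\beta$ is what "high sensitivity" means in the dichotomy. Note that $n\le W$ and $D_s\ge1/W$.

**Theorem 1.** *If $\mathcal E$ is high, low or neutral, then $\mathrm{SVE}(\mathcal E)$ can be solved in polynomial time. Otherwise it is PPAD-complete.*

*Proof.* Propositions 1 and 2 give the algorithms, and Theorem 3 gives hardness. The map $\mathbf g$ sends $J^n$ to itself, is $4R\beta$-Lipschitz by (1), and can be evaluated to any precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). □

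## 3 Illustrations

### 3.1 Example: Success and Failure

Let $\mathcal P=\{(0,1)\}$, so every competitive node offers one success and one failure. The environment is high for $J=[1,2]$ and low for $J=[-1,0]$. It is PPAD-complete whenever $J$ meets $(0,1)$. This includes $J=[1-\delta,2]$ for every rational $\delta>0$, so the high regime cannot be enlarged at all.

### 3.2 Example: Quality and Circumstance

Let $\pi_\omega(s)=a_s+b_\omega$, where $a_s$ is the quality of class $s$ and $b_\omega$ is the effect of the circumstances. An informed agent would rank classes by quality. Alice instead credits each class with the circumstances in which she picks it.

If all qualities are equal, the tree is neutral. It can still combine corrective and reinforcing feedback. Take three classes with trivial payoffs $1/2$, a node $\{1,2\}$ paying $0$, and a node $\{2,3\}$ paying $1$. By (1), raising $v_2$ raises $g_1$ and lowers $g_3$. Theorem 2 applies to all such trees.

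With just two quality levels, finding an approximate SVE becomes PPAD-hard (Corollary 3).

## 4 Tractable Environments

Two of the three cases are solved by CQL itself, in the form of the Euler scheme for (2):

$$\mathbf v^{k+1}=\mathbf v^k+\alpha\,\mathbf h(\mathbf v^k),\qquad \alpha=\frac1{8RW\beta},\qquad \mathbf v^0\in J^n.\tag{3}$$

Its iterates stay in $J^n$.

### 4.1 When Trivial Choice Payoffs are Large or Small

**Proposition 1.** *In a high environment, (3) reaches an $\epsilon$-SVE within $\lceil\alpha^{-1}\log(2R/\epsilon)\rceil$ steps. In a low environment, if $\beta\ge16R(W/\epsilon)^2$, a greedy ranking of the classes yields an $\epsilon$-SVE in polynomial time.*

*Proof.* See Appendix A.1. □

### 4.2 When Payoffs Depend Only on the State

Call a tree *neutral* if $\pi_\omega(s)=b_\omega$ for every node $\omega$ and every $s\in\mathcal S_\omega$. This places no restriction on trivial payoffs. Define

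$$L_\omega(\mathbf v)=\frac1\beta\log\sum_{s\in\mathcal S_\omega}e^{\beta v_s},\qquad \Phi_\beta(\mathbf v)=\frac12\sum_\omega p(\omega)\big(b_\omega-L_\omega(\mathbf v)\big)^2.$$

Thus $\Phi_\beta$ measures how badly the smoothed best available valuation predicts the payoff.

**Lemma 1.** *In a neutral tree, $-\partial\Phi_\beta/\partial v_s=D_sh_s-e_s$, where $e_s\ge0$ and $\sum_se_s\le(\log n)/\beta$.*

*Proof.* We have $\partial L_\omega/\partial v_s=\sigma^s_\omega$, and $L_\omega=v_s+\beta^{-1}\log(1/\sigma^s_\omega)$ for $s\in\mathcal S_\omega$. Hence

$$-\frac{\partial\Phi_\beta}{\partial v_s}=\sum_\omega p(\omega)\sigma^s_\omega(b_\omega-v_s)-\frac1\beta\sum_\omega p(\omega)\sigma^s_\omega\log\frac1{\sigma^s_\omega}.$$

The first sum is $D_sh_s$. Call the subtracted term $e_s$. Then $\beta\sum_se_s$ is an average of entropies, each at most $\log n$. □

**Proposition 2.** *In a neutral environment, if $\beta\ge16R(W/\epsilon)^2$, then (3) reaches an $\epsilon$-SVE within $10R^2W/(\alpha\epsilon^2)$ steps.*

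*Proof.* See Appendix A.2. □

The same function controls the long run of the stochastic process.

**Theorem 2.** *Fix a neutral tree and $\delta>0$. There is $\hat\beta$ such that the following holds for every $\beta>\hat\beta$ and every initial valuation. Along the solution of (2), and almost surely under either stochastic schedule, all limit points of the valuations lie within $\delta$ of a single VE. This VE may depend on the path.*

*Proof.* See Appendix A.3. □

## 5 All Other Environments

### 5.1 Finding an Equilibrium is Hard

An instance of *Pure-Circuit* consists of $m$ variables and a set of gates, with cycles allowed. Each variable is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each variable, subject to these rules.

- A NOT gate has one input and a NOR gate has two. Each has one output, which must be $1$ if all inputs are $0$, and $0$ if some input is $1$.
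- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a solution is PPAD-complete, even if each variable is an input of exactly one gate (Deligkas et al., 2022, Corollary 2.3). We use this restricted version.

**Theorem 3.** *Suppose $\mathcal E$ is not high, low or neutral. There are constants $\epsilon_0,\beta_0>0$, depending only on $\mathcal E$, with the following property. From a Pure-Circuit instance with $m$ variables one can build, in polynomial time, a tree in $\mathcal E$ with $W=O(m)$. For every $\beta\ge\beta_0$, every $\epsilon_0$-SVE of this tree yields a solution of the instance in polynomial time.*

*If all vectors in $\mathcal P$ have length two, then any two valuations in such an $\epsilon_0$-SVE differ by at most $24/\beta$.*

*Proof.* Write $F(u)=1/(1+e^{-u})$ and $f(u)=F(u)-\frac12$. The idea is that one class can compare two others. Whatever the valuation of $s$, the difference between its choice probabilities against $t$ and against $t'$ has the sign of $v_{t'}-v_t$. Suitable payoffs amplify this difference. We also need a way for one class to influence another without being influenced in return, and this is where the hypothesis on $\mathcal E$ enters.

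**Links**

Let $\underline\pi$ and $\overline\pi$ be the smallest and largest entries in $\mathcal P$. The hypothesis gives $\underline\pi<\overline\pi$, $\overline\pi>\min J$ and $\underline\pi<\max J$. So there is a rational $c\in(\underline\pi,\overline\pi)$ in the interior of $J$. We choose it so that $2c$ is not a sum of two entries, equal or distinct.

Subtract $c$ from all payoffs and valuations, and from $J$. This changes neither choices nor prediction errors. Now entries of both signs occur, no entry is zero, and no two entries sum to zero. Fix a rational $\gamma>0$ with $[-6\gamma,6\gamma]\subset J$.

Let $\mathcal C\subset\mathbb Q^2$ be the set of non-negative rational combinations of pairs $(P_i,P_j)$, where $P\in\mathcal P$ and $i\ne j$.

**Lemma 2.** *The set $\mathcal C$ contains pairs $(1,y_+)$, $(-1,y_-)$ and $(\tau,0)$, for some $y_+,y_-\in\mathbb Q$ and some $\tau\in\{-1,1\}$.*

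*Proof.* The first two pairs exist because entries of both signs occur. Since $\mathcal E$ is not neutral, some generating pair $(x,y)$ has $x\ne y$. As $x+y\ne0$, the generating pairs $(x,y)$ and $(y,x)$ are linearly independent.

If their second coordinates have opposite signs, some positive combination has second coordinate zero, and it is non-zero by independence. Otherwise take a generating pair whose second coordinate has the other sign. It is linearly independent of at least one of $(x,y)$ and $(y,x)$, and the same argument applies. Rescaling gives $(\tau,0)$. □

We specify nodes by positive weights, to be normalized at the end, and compute $X_s$ and $D_s$ with these weights. Let $k$ be the greatest length of a vector in $\mathcal P$. Introduce $k-2$ *filler* classes.

Given $(x,y)\in\mathcal C$, a *link from $s$ to $t$ with coefficients $(x,y)$* has one node for each generating pair $(P_i,P_j)$ used in the combination. The node's weight is the multiplier of that pair. It pays $P_i$ for $s$ and $P_j$ for $t$, and assigns the remaining entries of $P$ to distinct fillers. If fillers were never chosen, the link would contribute

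$$xF\big(\beta(v_s-v_t)\big)\ \text{ to }X_s,\qquad yF\big(\beta(v_t-v_s)\big)\ \text{ to }X_t.\tag{4}$$

A *link with first coefficient $x$* uses the appropriate multiple of $(1,y_+)$ or $(-1,y_-)$. Its second coefficient is at most $C|x|$ in absolute value, where $C=\max\{1,|y_+|,|y_-|\}$.

**Construction of the Tree**

For a variable $i$, let $I(i)$ be the set of inputs of the gate that outputs $i$. Give $i$ a sign $\varsigma_i$ and a threshold $\theta_i$:

- the output of a NOT or NOR gate has $\varsigma_i=-1$ and $\theta_i=\frac12$;
- the outputs of a PURIFY gate have $\varsigma_i=1$, and thresholds $\frac13$ and $\frac23$ respectively.

Besides the fillers, the tree has a *benchmark* class $o$ and, for each variable $i$, a *signal* class $i$ and a *gate* class $\hat\imath$. Put $K=10^5$, $H=300CK$ and $\kappa_i=\tau\varsigma_i$. The links are:

| From | To | Coefficients |
|---|---|---|
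| $\hat\imath$ | each signal class $j\in I(i)$ | $(H\tau,0)$ |
| $\hat\imath$ | $o$ | first coefficient $-200H$ |
| $i$ | $\hat\imath$ | first coefficient $\kappa_iK$ |
| $i$ | $o$ | first coefficient $-\kappa_iK-1$ |

The trivial node of each signal or gate class has weight $Z$. Its payoff is

$$\frac1{2Z}\ \text{ for }i,\qquad \frac HZ\big(100-\tau|I(i)|+\tau\theta_i\big)\ \text{ for }\hat\imath.$$

Each of these classes is in at most four links. We can therefore choose $Z$, depending only on $\mathcal E$, so that their average payoffs lie in $[-\gamma,\gamma]$ under every strategy. Let $Q$ be a constant bounding the total weight of the nodes that offer any one of them. Fix the reciprocal of an integer

$$\epsilon_0\le\min\{\gamma,\ 1/(900Q)\}.$$

The trivial node of $o$ pays $0$, and that of each filler pays $-5\gamma$. Give these nodes a weight equal to a large constant times $m$. Under every strategy, the average payoff of $o$ then lies in $[-\epsilon_0,\epsilon_0]$, and those of the fillers lie in $[-6\gamma,-4\gamma]$.

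The tree belongs to $\mathcal E$. All weights have a common denominator depending only on $\mathcal E$, so $W=O(m)$.

**Equilibrium Conditions**

Let $\mathbf v$ be an $\epsilon_0$-SVE, and put $u_s=\beta(v_s-v_o)$. Fillers have valuations at most $-3\gamma$, and all other classes have valuations at least $-2\gamma$. So at each competitive node, fillers are chosen with total probability at most $ke^{-\beta\gamma}$.

Choose $\beta_0\ge100Q$ so large that, for $\beta\ge\beta_0$, using (4) misstates $X_s$ by at most $1/300$ for each signal or gate class $s$. Up to this error,

$$X_i=K\kappa_i\big[F(u_i-u_{\hat\imath})-F(u_i)\big]-f(u_i).$$

The links from gate classes to $i$ do not appear here, because their second coefficient is zero. Similarly,

$$\frac{X_{\hat\imath}}H=-\tau\Big(\sum_{j\in I(i)}F(u_j-u_{\hat\imath})-\theta_i\Big)-200f(u_{\hat\imath}),$$

with one further error of at most $CK/H=1/300$ due to the link from $i$ to $\hat\imath$.

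On the other hand, $|v_o|\le2\epsilon_0$. Hence, for a signal or gate class $s$,

$$X_s=D_sg_s=\frac{D_s}\beta u_s+D_s(v_o+h_s),\qquad |D_s(v_o+h_s)|\le3Q\epsilon_0\le\frac1{300}.$$

Combining these expressions, there are numbers $d_i,d_{\hat\imath}\in(0,0.01]$ such that

$$\Big|\,\tau\Big(\sum_{j\in I(i)}F(u_j-u_{\hat\imath})-\theta_i\Big)+200f(u_{\hat\imath})+d_{\hat\imath}u_{\hat\imath}\Big|\le0.01,\tag{5}$$

$$\Big|\,K\kappa_i\big[F(u_i-u_{\hat\imath})-F(u_i)\big]-f(u_i)-d_iu_i\Big|\le0.01.\tag{6}$$

**Threshold Gates**

Put $x_i=F(u_i)$ and $\Delta_i=\sum_{j\in I(i)}x_j-\theta_i$. We claim that

$$\varsigma_i\Delta_i\ge0.1\ \Longrightarrow\ x_i>0.95,\qquad \varsigma_i\Delta_i\le-0.1\ \Longrightarrow\ x_i<0.05.\tag{7}$$

In (5), the first term is at most $2$ in absolute value, and the other two have the sign of $u_{\hat\imath}$. Thus $200|f(u_{\hat\imath})|\le2.01$. Since $f(0.05)>0.012$, it follows that $|u_{\hat\imath}|\le0.05$. As $F$ is $\frac14$-Lipschitz and $|I(i)|\le2$, (5) now gives

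$$\big|\tau\Delta_i+200f(u_{\hat\imath})+d_{\hat\imath}u_{\hat\imath}\big|\le0.035.$$

Suppose $\varsigma_i\Delta_i\ge0.1$. Then $u_{\hat\imath}$ has the sign of $-\tau\Delta_i$, and $50.01|u_{\hat\imath}|\ge0.065$. So $\kappa_iu_{\hat\imath}\le-0.001$.

Consequently $B(u)=\kappa_i[F(u-u_{\hat\imath})-F(u)]$ is positive for every real $u$. Since $F'>0.04$ on $[-3.05,3.05]$, we also have $KB(u)\ge4$ for $|u|\le3$. Consider the expression inside the absolute value in (6).

- If $|u_i|\le3$, it is at least $4-0.5-0.03$.
- If $u_i<-3$, it is at least $f(3)>0.45$.

Both cases contradict (6). Hence $u_i>3$ and $x_i>0.95$. The second implication in (7) follows by reversing signs.

**Decoding**

Take any numbers $\tilde x_i$ with $|\tilde x_i-x_i|\le0.05$. Assign to variable $i$ the value $1$ if $\tilde x_i\ge0.9$, the value $0$ if $\tilde x_i\le0.1$, and $\bot$ otherwise. Value $1$ implies $x_i\ge0.85$, and value $0$ implies $x_i\le0.15$. Conversely, the two conclusions of (7) force the values $1$ and $0$ respectively.

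At a NOT or NOR gate, if all inputs are $0$ then $\Delta_i\le-0.2$, so the output is $1$. If some input is $1$ then $\Delta_i\ge0.35$, so the output is $0$.

At a PURIFY gate with input $j$, value $1$ puts $x_j$ more than $0.1$ above both thresholds, and value $0$ puts it more than $0.1$ below both. In these cases both outputs copy the input. For an arbitrary input, either $x_j\ge\frac12$ and the first output is $1$, or $x_j<\frac12$ and the second output is $0$. The assignment is therefore a solution.

**Near-Indifference**

If $|u_i|\ge12$, the first term in (6) is at most $10^5\cdot0.05\cdot e^{-11.95}<0.04$ in absolute value, while $|f(u_i)+d_iu_i|>0.49$. This contradicts (6). So every signal and gate class is valued within $12/\beta$ of the benchmark. When $k=2$ there are no fillers, which proves the last assertion. □

The construction is robust. Each $g_s$ is a weighted average in which the trivial node of $s$ always has its full weight. So there is a constant $\zeta>0$ for which the following changes together move $\mathbf g$ by at most $\epsilon_0/2$, uniformly in $\mathbf v$ and $\beta$:

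- changing each payoff by at most $\zeta$;
- multiplying each weight by a factor in $[1-\zeta,1+\zeta]$;
- adding nodes of total weight at most $\zeta$, with payoffs in the same bounded range.

An $(\epsilon_0/2)$-SVE of the perturbed tree still solves the circuit. Hardness therefore survives generic payoffs and the requirement that every binary menu have positive probability.

### 5.2 Consequences for Learning

A *learning rule* is any randomized algorithm that is told $\mathcal S$, $W$ and $\beta$ and then plays repeatedly. In each period it sees the available classes, picks one, observes the payoff and reports a valuation vector. It may remember the whole history and experiment freely.

**Corollary 1.** *Let $\mathcal E$, $\epsilon_0$ and $\beta_0$ be as in Theorem 3, and fix an integer $\beta\ge\beta_0$. Suppose that on every tree in $\mathcal E$ some fixed learning rule reports at least one $\epsilon_0$-SVE within polynomial total running time, with probability at least $1/2$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

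*Proof.* Simulate the rule on the tree of Theorem 3. Decode each report and check whether it solves the circuit. □

Passing to the high-sensitivity limit does not remove the difficulty.

**Corollary 2.** *If $\mathcal E$ is not high, low or neutral, it is PPAD-hard to find a strategy within $1/25$ of a limit point of SVE strategies as $\beta\to\infty$.*

*Proof.* Along a convergent sequence of SVE strategies, the probability of picking $i$ at a node of its link to $o$ differs from $x_i$ by a vanishing amount. A strategy within $1/25$ of the limit thus gives every $x_i$ to within $0.05$ at some SVE with $\beta\ge\beta_0$. The decoding step applies. □

**Corollary 3.** *For some fixed $\epsilon>0$ and every sufficiently large fixed $\beta$, finding an $\epsilon$-SVE is PPAD-hard in trees whose nodes offer at most two classes and whose payoffs are $\pi_\omega(s)=a_s+b_\omega$ with $a_s\in\{0,1\}$.*

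*Proof.* Repeat the construction with $c=0$, $J=[-1,1]$ and $C=2$. Give gate classes quality $1$ and all other classes quality $0$. Each link can then be a single binary node of suitable weight.

- From a gate class to a signal class, take $b_\omega=0$. The payoffs are $(1,0)$, so $\tau=1$.
- From a gate class to $o$, take $b_\omega=-2$. The payoffs are $(-1,-2)$.
- From a signal class, take $b_\omega=\pm1$ according to the required sign.

The prescribed trivial payoffs are obtained by choosing $b_\omega$ at the trivial nodes. □

## 6 Conclusion

For approximate SVE at high sensitivity, the two regimes of Jehiel and Satpathy and the neutral case exhaust the tractable payoff environments, unless PPAD is easy. Elsewhere, pooling payoffs within classes lets a one-person, one-stage decision problem encode a general fixed-point problem. A guarantee of efficient learning there needs further assumptions, such as restrictions on which classes compete with one another.

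Two questions remain open. The first is the complexity of low and neutral environments at moderate sensitivity. The second is the complexity of finding an unrefined VE. Our reduction relies on the logit rule tying together choice probabilities across menus, and does not apply when ties can be broken separately at each node.

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités*, 33:1–68.

Candogan, O., Ozdaglar, A., and Parrilo, P. A. (2013). Dynamics in near-potential games. *Games and Economic Behavior*, 82:66–90.

Chen, X., Deng, X., and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3).

Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1):195–259.

Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. *Proceedings of FOCS*. arXiv:2209.15149.

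Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84(3):1093–1130.

Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597.

Jehiel, P. and Samet, D. (2007). Valuation equilibrium. *Theoretical Economics*, 2(2):163–185.

Jehiel, P. and Satpathy, A. (2024). Learning to be indifferent in complex decisions: A coarse Q-learning model. Working paper, December 15, 2024.

Jehiel, P. and Satpathy, A. (2026). Learning to choose with categories: Theory and an application to algorithmic prominence. arXiv:2412.09321, version of December 9, 2026.

Li, Y. and Oikonomou, A. (2024). Dynamics and contracts for an agent with misspecified beliefs. arXiv:2405.20423.

Magnani, A. and Boyd, S. P. (2009). Convex piecewise-linear fitting. *Optimization and Engineering*, 10:1–17.

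Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3):498–532.

Papadimitriou, C. H. and Peng, B. (2021). Public goods games in directed networks. *Proceedings of EC*.

Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of STOC*, 216–226.

## A Omitted Proofs

### A.1 Proposition 1

*Proof.* **High environments.** At each competitive node, $g_s\ge\min J\ge\pi_\omega(s)$. By (1), the off-diagonal entries in each row of the Jacobian of $\mathbf g$ are non-negative and sum to at most $2R\beta$. The full row sums to zero.

Since $\alpha(1+2R\beta)\le1$, the Jacobian of $\mathbf v\mapsto\mathbf v+\alpha\mathbf h(\mathbf v)$ is non-negative with row sums $1-\alpha$. This map is therefore a contraction with factor $1-\alpha$. Applying this to successive iterates gives $\|\mathbf h(\mathbf v^k)\|\le2R(1-\alpha)^k$, and the bound follows.

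**Low environments.** For $s\in A\subseteq\mathcal S$, let $\mu_s(A)$ be the probability-weighted mean of $\pi_\omega(s)$ over the nodes with $s\in\mathcal S_\omega\subseteq A$. Some strategy picks $s$ at exactly these nodes, so $\mu_s(A)\in J$. Enlarging $A$ adds only competitive nodes, whose payoffs are at least $\max J$. Hence $\mu_s(A)$ is non-decreasing in $A$.

Start from $A_1=\mathcal S$. Choose $s_j\in A_j$ to maximize $\mu_s(A_j)$, call the maximum $w_j$, and put $A_{j+1}=A_j\setminus\{s_j\}$. Then

$$w_j\ge\mu_{s_{j+1}}(A_j)\ge\mu_{s_{j+1}}(A_{j+1})=w_{j+1}.$$

Let $\bar\sigma$ pick the available class with the smallest index. Under $\bar\sigma$, class $s_j$ has average payoff $w_j$.

Set $v_{s_j}=w_j-j\epsilon/(2n)$. Consecutive valuations differ by at least $\epsilon/(2n)$. So every logit probability differs from its counterpart in $\bar\sigma$ by at most

$$ne^{-\beta\epsilon/(2n)}\le We^{-8RW/\epsilon}\le\frac{\epsilon^2}{32R^2W},$$

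where we used $e^{-y}\le2/y^2$. For $s=s_j$,

$$|g_s-w_j|=\frac1{D_s}\Big|\sum_\omega p(\omega)(\sigma^s_\omega-\bar\sigma^s_\omega)(\pi_\omega(s)-w_j)\Big|\le2RW\cdot\frac{\epsilon^2}{32R^2W}\le\frac\epsilon2.$$

Since $|v_s-w_j|\le\epsilon/2$, the vector $\mathbf v$ is an $\epsilon$-SVE. □

### A.2 Proposition 2

*Proof.* The first derivative of $L_\omega$ in a direction $\mathbf z$ is the mean of $\mathbf z$ under $\sigma_\omega$. The second is $\beta$ times its variance. On $J^n$ we have $|L_\omega-b_\omega|\le2R+(\log n)/\beta\le3R$. Hence $0\le\Phi_\beta\le\frac92R^2$ there, and the second derivative of $\Phi_\beta$ in direction $\mathbf z$ is at most

$$(1+3R\beta)\|\mathbf z\|^2\le4R\beta\|\mathbf z\|^2.$$

Suppose $\|\mathbf h\|>\epsilon$. The bound on $\beta$ gives $(\log n)/\beta\le\|\mathbf h\|/(4W)$. By Lemma 1 and Taylor's theorem,

$$\Phi_\beta(\mathbf v+\alpha\mathbf h)-\Phi_\beta(\mathbf v)\le-\frac{\alpha\|\mathbf h\|^2}W+\frac{\alpha\|\mathbf h\|\log n}\beta+2R\beta\alpha^2\|\mathbf h\|^2\le-\frac{\alpha\epsilon^2}{2W}.$$

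This can happen in at most $9R^2W/(\alpha\epsilon^2)$ consecutive steps. □

In both propositions, each step of (3) makes inverse-polynomial progress until the target accuracy is met. Computing the iterates to polynomially many bits therefore suffices.

### A.3 Theorem 2

*Proof.* Let $q$ be the smallest probability of a trivial node, so that $q\le D_s\le1$. Let $\mathcal K=[\min_\omega b_\omega,\max_\omega b_\omega]^n$.

**Limit sets.** A compact invariant set of a flow is *internally chain transitive* if any two of its points, equal or distinct, can be joined within the set by arbitrarily long orbit segments separated by arbitrarily small jumps. In each of our three cases, the limit set $\Lambda$ is connected and internally chain transitive, almost surely in the stochastic cases. The relevant flows are as follows.

- For a solution of (2), it is the flow of (2) (Benaïm, 1999, Theorem 5.7).
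- With common steps, it is the flow of $\dot v_s=D_sh_s$. The iterates and the noise are bounded, so Benaïm (1999, Propositions 4.1 and 4.2 and Theorem 5.7) applies.
- With sample averages, let $y_s$ be the empirical frequency of class $s$. The frequencies stay bounded away from zero, and the flow is $\dot v_s=(D_s/y_s)h_s$, $\dot y_s=D_s-y_s$ (Jehiel and Satpathy, 2026, Proposition 1).

Orbits in $\Lambda$ are bounded in backward time. In the third case this forces $y_s\in[q,1]$. So in all cases, orbits in $\Lambda$ satisfy

$$\dot v_s=\lambda_sh_s,\qquad q\le\lambda_s\le1/q.$$

Backward boundedness also forces $\mathbf v\in\mathcal K$, because $\mathbf g$ takes its values in $\mathcal K$. By Lemma 1,

$$\dot\Phi_\beta\le-q^2\|\mathbf h\|^2+\frac{\|\mathbf h\|\log n}{q\beta}.\tag{8}$$

**The set $\mathcal V$ of VE is finite.** Take a VE and let $B$ be the set of all classes with a given valuation. Let $\Omega_B$ be the set of nodes at which this is the highest available valuation. Classes in $B$ are picked with total probability one on $\Omega_B$, and never elsewhere. Summing their consistency conditions shows that their common valuation is

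$$\frac{\sum_{\omega\in\Omega_B}p(\omega)b_\omega}{\sum_{\omega\in\Omega_B}p(\omega)}.$$

A VE is therefore determined by its weak ordering of the classes.

**Descent away from $\mathcal V$.** For each $\rho>0$ there is $\eta(\rho)>0$ such that, for all large $\beta$, we have $\|\mathbf h\|\ge\eta(\rho)$ at all points of $\mathcal K$ whose distance from $\mathcal V$ is at least $\rho$. Otherwise we could find such points with $\beta\to\infty$ and $\mathbf h\to0$. Along a subsequence the valuations and strategies would converge. The limit strategy would pick only highest-valued classes, and it would be consistent because $D_s\ge q$. The limit would be a VE, a contradiction.

By (8), at these points and for all large $\beta$,

$$\dot\Phi_\beta\le-\tfrac12q^2\eta(\rho)\|\mathbf h\|\le-\tfrac12q^2\eta(\rho)^2.\tag{9}$$

We may shrink $\delta$ so that the closed $\delta$-balls around the points of $\mathcal V$ are disjoint. Consider an orbit in $\Lambda$ that starts at distance at least $\delta$ from $\mathcal V$. By (9) and $\Phi_\beta\ge0$, it must reach distance $\delta/2$. Since $\|\dot{\mathbf v}\|\le\|\mathbf h\|/q$, by the first such time $\Phi_\beta$ has fallen by at least

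$$\xi=\tfrac14q^3\,\eta(\delta/2)\,\delta.\tag{10}$$

This number does not depend on $\beta$.

**The potential is nearly constant on $\Lambda$.** Define $\Phi_\infty$ by replacing $L_\omega$ with $\max_{s\in\mathcal S_\omega}v_s$. Then $\Phi_\infty$ is continuous, and $\Phi_\beta\to\Phi_\infty$ uniformly on $\mathcal K$. Surround the finitely many values in $\Phi_\infty(\mathcal V)$ by disjoint open intervals of length less than $\xi$.

Choose $\rho$ small and then $\hat\beta$ large. For $\beta>\hat\beta$, every point of $\mathcal K$ within $\rho$ of $\mathcal V$ has its $\Phi_\beta$-value in one of these intervals, and (9) holds both for $\rho$ and for $\delta/2$.

Suppose some point of $\Lambda$ has a value $a$ outside the intervals. By (9), $\dot\Phi_\beta<0$ at every point of $\Lambda$ with that value. So the compact set $\Lambda\cap\{\Phi_\beta\le a\}$ is forward invariant. Its image after one unit of time, and hence after any longer time, lies in $\{\Phi_\beta\le a-\nu\}$ for some $\nu>0$. A chain that starts at level $a$, with segments of duration at least one and sufficiently small jumps, can never return to level $a$. This contradicts chain transitivity.

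By connectedness, $\Phi_\beta(\Lambda)$ lies in a single interval, of length less than $\xi$. By (10), the valuations at every point of $\Lambda$ are then within $\delta$ of $\mathcal V$. By connectedness again, they are all within $\delta$ of the same VE. □
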